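# On How Much of a Quadratic Utility Function Is Exposed by Noisy Readings of Gradient Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eavesdropper reads, with error at most $\sigma$, every iterate of a gradient method that maximizes an unconstrained quadratic utility. The errors affect only the eavesdropper, which knows nothing in advance about the matrix $Q$ of the utility except that its spectrum lies in $[1/\kappa,1]$. We say that a run exposes at most $r$ directions if every such matrix agreeing with $Q$ on a suitable $r$-dimensional subspace could have produced the same iterates up to $\sigma$. For positive step sizes common to all agents, we determine the least worst-case exposure. For fixed $\kappa\ge2$ and $\sigma\to0$, it is $(c(\kappa)+o(1))\log(1/\sigma)$, where $c(\kappa)$ is explicit and asymptotic to $(2/\pi^2)\log\kappa$. The lower bound covers all convergent rules, including random, adaptive, and secret ones. A public deterministic schedule attains it asymptotically within a factor $1+\varepsilon$ and reaches accuracy $\sigma$ in $O(\varepsilon^{-3}\sqrt\kappa\log(1/\sigma))$ iterations. Independent random agent-dependent step sizes can be much worse. From a random start, on dense problems whose condition number is a large power of the dimension $n$, they reveal all of $Q$ to vanishing error at a noise level where our schedule exposes $O(\log^2n)$ directions.

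## 1. Introduction

When an optimization problem is solved over a network, its solution is often public while its objective is meant to remain private. Farokhi, Shames, Rabbat, and Johansson [1] asked whether the step sizes of a gradient method can protect a quadratic utility from an eavesdropper that sees all the iterates. By counting equations, they argued that a common step size gives the utility away after $O(n)$ iterations, and they recommended random agent-dependent step sizes. Related mechanisms were later developed for decentralized optimization [2, 3]. The analysis in [1] assumes exact readings and sets noise and quantisation aside.

With inexact readings, the equations are no longer equally informative. We therefore ask: *how little of the utility can a convergent gradient method expose to an eavesdropper of finite precision, and at what cost in speed?* For common positive step sizes, the worst-case answer is about
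$$\frac{2}{\pi^2}\log\kappa\,\log\frac1\sigma$$
directions when $\kappa$ is large and $\sigma\to0$, however large the dimension is. Randomness and secrecy cannot lower this number. It can be approached with an iteration count of the same order as that of the Chebyshev method. We also show that, on dense and sufficiently ill-conditioned problems, the rule recommended in [1] helps the eavesdropper, because it supplies the excitation needed for identification.

The closest earlier results concern a constant step size or continuous time. Beckermann and Townsend [4] bounded the numerical rank of Krylov matrices by Zolotarev numbers. Such bounds have been applied to constant-step gradient descent [5] and to the ill-conditioning of system identification [6]. Druskin, Knizhnerman, and Zaslavsky [7] used Zolotarev poles to approximate the whole trajectory $\exp(-tQ)v$ by one rational Krylov space, and our constant corresponds to their rate. Our contribution is to show that no step-size sequence can beat this continuous-time constant, and that an accelerated sequence can approach it. We use two further known ideas. Weighted averages of gradient iterates solve regularized problems [8, 9], and Chebyshev step sizes [10] can be put in a numerically stable recursive order [11, 12].

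Section 2 formulates the problem. Section 3 gives the matching bounds for common step sizes. Section 4 treats agent-dependent step sizes, and Section 5 concludes.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$. Logarithms are natural. The letter $C$ denotes a positive constant that may change between occurrences. It is absolute except in Section 4.

## 2. Problem Formulation

Fix $\kappa\ge2$, put $\mu=1/\kappa$, and let $\mathcal Q$ be the set of symmetric $n\times n$ matrices with spectrum in $[\mu,1]$. An administrator maximizes $-\frac12x^\top Qx-q^\top x$, where $Q\in\mathcal Q$, by the iteration
$$x[k+1]=x[k]-\alpha[k](Qx[k]+q),\qquad\alpha[k]>0.\tag{1}$$
Let $x^*=-Q^{-1}q$ and $e[k]=x[k]-x^*$. Then
$$e[k]=p_k(Q)e[0],\qquad p_k(z)=\prod_{t<k}(1-\alpha[t]z).$$

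**Assumption 1.** The administrator's problem satisfies $\|x[0]\|\le1$ and $\|x^*\|\le1$.

A *run* is an instance of (1) in which $x[k]\to x^*$. A *rule* is any way of selecting step sizes that produces a run on every problem. It may be random and may depend on $\sigma$, $Q$, $q$, and the iterates.

For some $\sigma\in(0,1/2]$, the eavesdropper obtains readings $\tilde x[k]$ with
$$\|\tilde x[k]-x[k]\|\le\sigma,\qquad k\ge0.\tag{2}$$
Given a run, let $\mathcal M$ be the set of $Q'\in\mathcal Q$ for which some run with matrix $Q'$ satisfies $\|x'[k]-x[k]\|\le\sigma$ for all $k$. The second run may have its own linear term, initial point, and step sizes. Thus $\mathcal M$ is the set of matrices that an eavesdropper ignorant of the step sizes cannot exclude on reading $\tilde x=x$. It is the noisy counterpart of the consistent sets in [1].

The *exposure* of a run is the least dimension of a subspace $\mathcal V$ such that
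$$\{Q'\in\mathcal Q\mid Q'v=Qv\ \text{for all }v\in\mathcal V\}\subseteq\mathcal M.\tag{3}$$

**Problem 1.** Find the least integer $r^*(\sigma,\kappa)$ such that some rule has exposure at most $r^*(\sigma,\kappa)$ on every problem, in every dimension.

**Remark 1.** The errors in (2) do not enter the iteration (1). They describe an eavesdropper whose receiver is less precise than those of the agents. We also assume no structure in $Q$, such as a known sparsity pattern.

## 3. Common Step Sizes

Define
$$K=\int_\mu^1\frac{d\lambda}{\sqrt{(1-\lambda^2)(\lambda^2-\mu^2)}},\qquad K'=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\mu^2\sin^2\theta}},\qquad c=c(\kappa)=\frac{K}{\pi K'}.$$
Both $K$ and $K'$ are complete elliptic integrals and are at least $\pi/2$. Moreover, $c(\kappa)\le(2/\pi^2)\log(4\kappa)$, and the ratio of the two sides tends to one as $\kappa\to\infty$.

For an integer $r\ge1$, define $1>s_1>\dots>s_r>\mu$ and $B$ by
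$$\int_{s_j}^1\frac{d\lambda}{\sqrt{(1-\lambda^2)(\lambda^2-\mu^2)}}=\frac{(2j-1)K}{2r},\qquad B(z)=\prod_{j=1}^r\frac{z-s_j}{z+s_j}.$$
This is Zolotarev's extremal function, about which we use two classical facts; see [13, §§50–51] and [4, (3.1) and Corollary 3.2]. First,
$$\exp(-r/c)\le\max_{[\mu,1]}|B|\le2\exp(-r/c).\tag{4}$$
Second, $B$ attains this maximum modulus with alternating signs at $r+1$ points of $[\mu,1]$.

**Lemma 1.** *The points $s_j$ have the following properties.*

1. *Consecutive points of $\mu,s_r,\dots,s_1,1$ have ratio at least $1+1/(50r^2)$.*
2. *For every $x>0$, $\sum_j\min(s_j/x,\,x/s_j)\le4+5r/c$.*
3. *For every $j$, $\prod_{i\ne j}|s_j-s_i|/(s_j+s_i)\ge\exp(-r/c)$.*

*Proof.* Let $\mu\le a<b\le1$. For each $\lambda$, either $1-\lambda^2\ge1/2$ or $\lambda^2-\mu^2\ge1/4$. On $(a,b)$, the integrand defining $K$ is therefore at most
$$\frac{\sqrt2}{\sqrt{2a(\lambda-a)}}+\frac{2}{\sqrt{2a(b-\lambda)}},$$
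and its integral is at most $5\sqrt{b/a-1}$. Between consecutive points, this integral is at least $K/(2r)\ge\pi/(4r)$. This gives item 1.

By the same bound, an interval $[a,2a]$ contains at most $1+5r/K$ of the $s_j$. Summing over dyadic intervals on both sides of $x$ gives $4+20r/K$. Item 2 follows from $1/K\le2/(\pi^2c)$.

Finally, $s_j$ is the only zero of $B$ between two consecutive alternation points. Between those points, $\sum_{i\ne j}\log(|\lambda-s_i|/(\lambda+s_i))$ is concave. At both of them it is at least $-r/c$, by (4). This gives item 3. ∎

### 3.1. What Every Rule Exposes

Let $R(z)=(Q-zI)^{-1}e[0]$. The next lemma shows that the iterates determine $R$ stably in the open left half-plane, whatever the step sizes are. For real $z$, it is an averaging identity of the kind used in [8, 9].

**Lemma 2.** *For every run and every $z$ with $\operatorname{Re}z=-d<0$,*
$$R(z)=\sum_{k\ge0}\frac{\alpha[k]}{p_{k+1}(z)}\,e[k],\qquad\sum_{k\ge0}\frac{\alpha[k]}{|p_{k+1}(z)|}\le\frac1d.$$

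*Proof.* We have $|p_k(z)|\ge p_k(-d)\ge1$, and
$$\frac{d\,\alpha[k]}{p_{k+1}(-d)}=\frac1{p_k(-d)}-\frac1{p_{k+1}(-d)},\qquad(Q-zI)\frac{\alpha[k]e[k]}{p_{k+1}(z)}=\frac{e[k]}{p_k(z)}-\frac{e[k+1]}{p_{k+1}(z)}.$$
Sum both identities over $k$ and use $e[k]\to0$. ∎

A lower bound requires $e[0]$ to involve enough eigenvalues. The following assumption is used only for that purpose.

**Assumption 2.** Let $\gamma=1/(250r^3)$ and $\mathcal I_j=[(1-\gamma)s_j,(1+\gamma)s_j]$. For every $j\le r$, the projection of $e[0]$ onto the eigenspaces of $Q$ with eigenvalues in $\mathcal I_j$ has norm at least $\omega>0$.

**Remark 2.** Suppose that $Q$ has an eigenvalue in each $\mathcal I_j$ and that $x[0]$ is uniform on the unit ball, as in [1]. The component of $x[0]$ along any unit vector has density at most $\sqrt n$. Hence Assumption 2 holds with probability at least $1-2r\omega\sqrt n$.

Let $\mathcal F$ be the $r$-dimensional space of functions
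$$f(z)=\frac{P(z)}{(1+z)^2\prod_{j=1}^r(z+s_j)},\qquad P\text{ a real polynomial of degree less than }r.$$
Put $u_f=f(Q)e[0]$ and $\mathcal W=\{u_f\mid f\in\mathcal F\}$. In the rest of this subsection, $d=\mu/(2r)$ and integrals are over the line $z=-d+\mathrm iy$, $y\in\mathbb R$. Cauchy's formula gives
$$u_f=\frac1{2\pi}\int f(z)R(z)\,dy,\qquad Qu_f=\frac1{2\pi}\int zf(z)R(z)\,dy.\tag{5}$$

**Lemma 3.** *Under Assumption 2, every $f\in\mathcal F$ satisfies*
$$\frac1{2\pi d}\int(1+|z|)|f(z)|\,dy\le\Lambda\|u_f\|,\qquad\text{where }\Lambda=\frac{C\kappa r^2\exp(r/c)}{\omega}.$$
*In particular, $\dim\mathcal W=r$.*

*Proof.* By Lemma 1, the intervals $\mathcal I_j$ are disjoint subsets of $[\mu,1]$. Let $\lambda_j$ minimize $|f|$ on $\mathcal I_j$, so that $|f(\lambda_j)|\le\|u_f\|/\omega$. Lagrange interpolation of $P$ gives
$$f(z)=\sum_jf(\lambda_j)\frac{(1+\lambda_j)^2}{(1+z)^2}\,\frac{\lambda_j+s_j}{z+s_j}\prod_{i\ne j}\frac{z-\lambda_i}{z+s_i}\prod_{i\ne j}\frac{\lambda_j+s_i}{\lambda_j-\lambda_i}.$$
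We bound the factors on the line of integration.

For $s\in[\mu,1]$, we have $|z+s|\ge s/2$. Hence $s+|z|\le5|z+s|$, and $s/|z+s|\le5/(1+|z|)$. The two fractions preceding the products therefore contribute at most $C(1+|z|)^{-3}$.

Next,
$$|z-\lambda_i|\le|z+s_i|+2d+\gamma s_i\le(1+3/r)|z+s_i|,$$
so the first product has modulus at most $\exp(3)$.

Finally, item 1 of Lemma 1 gives $|s_j-s_i|\ge(s_j+s_i)/(101r^2)$. Thus $|\lambda_j-\lambda_i|\ge(1-\frac1{2r})|s_j-s_i|$, while $\lambda_j+s_i\le(1+\gamma)(s_j+s_i)$. By item 3, the second product has modulus at most $C\exp(r/c)$.

Altogether, $|f(z)|\le Cr\omega^{-1}\exp(r/c)(1+|z|)^{-3}\|u_f\|$. Integration completes the proof. ∎

**Theorem 1.** *Consider any run satisfying Assumption 2.*

*(a) Suppose that the step sizes are known and $\Lambda\sigma\le1/4$. From any readings (2), the eavesdropper can compute an $r$-dimensional subspace $\hat{\mathcal W}$ and a linear map $\hat Q:\hat{\mathcal W}\to\mathbb R^n$ such that*
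$$\|\hat Qu-Qu\|\le4\Lambda\sigma\|u\|\qquad\text{for all }u\in\hat{\mathcal W}.$$

*(b) The step sizes may be secret. Let $\mathcal K$ be a subspace that contains $e[0]$ and is within distance $\sigma$ of every $e[k]$. Put $\mathcal N=(\mathcal K+Q\mathcal K+\mathcal W)^\perp$. If $Y=P_{\mathcal N}YP_{\mathcal W}$ and $Q+Y+Y^\top\in\mathcal M$, then $\|Y\|\le15\kappa\Lambda\sigma$.*

*Proof.* (a) Any limit point $\hat x$ of the readings is within $\sigma$ of $x^*$. Replacing $e[k]$ by $\tilde x[k]-\hat x$ in Lemma 2 gives $\hat R$ with $\|\hat R(z)-R(z)\|\le2\sigma/d$. Substituting $\hat R$ in (5) gives real vectors $\hat u_f$ and $\hat w_f$, linear in $f$. By Lemma 3,
$$\|\hat u_f-u_f\|+\|\hat w_f-Qu_f\|\le2\Lambda\sigma\|u_f\|.$$
Thus $\|\hat u_f\|\ge\|u_f\|/2$ and $\|\hat w_f-Q\hat u_f\|\le4\Lambda\sigma\|\hat u_f\|$. Take $\hat{\mathcal W}=\{\hat u_f\mid f\in\mathcal F\}$ and $\hat Q\hat u_f=\hat w_f$.

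(b) Let primes refer to a run witnessing $Q'=Q+Y+Y^\top\in\mathcal M$. Since $Y=P_{\mathcal N}(Q'-Q)P_{\mathcal W}$, we have $\|Y\|\le1$. The limits of the two runs differ by at most $\sigma$, so $\|e'[k]-e[k]\|\le2\sigma$. Hence every $e'[k]$ is within $3\sigma$ of $\mathcal K$.

Lemma 2, applied to the primed run with its own step sizes, gives $R'(z)=b+\xi$, where $b$ is in the complexification of $\mathcal K$ and $\|\xi\|\le3\sigma/d$. Also,
$$(Q-zI)R'+(Y+Y^\top)R'=e'[0].\tag{6}$$
The projector $P_{\mathcal N}$ annihilates $(Q-zI)b$, $e[0]$, and the range of $Y^\top$. Applying it to (6) gives
$$YR'=P_{\mathcal N}\big(e'[0]-e[0]-(Q-zI)\xi\big),$$
so $\|YR'\|\le5(1+|z|)\sigma/d$. Moreover, $\|Y^\top R'\|=\|Y^\top\xi\|\le3\sigma/d$.

Subtracting (6) from $(Q-zI)R=e[0]$ and using $\|(Q-zI)^{-1}\|\le\kappa$ yields $\|R-R'\|\le10\kappa(1+|z|)\sigma/d$. Therefore,
$$\|YR(z)\|\le15\kappa(1+|z|)\sigma/d.$$
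By (5) and Lemma 3, $\|Yu_f\|\le15\kappa\Lambda\sigma\|u_f\|$ for every $f\in\mathcal F$. ∎

**Remark 3.** If $\|e[k]\|\le\sigma$ for all $k\ge T\ge1$, we may take $\mathcal K$ to be the span of $e[0],\dots,e[T-1]$. Part (b) then constrains a space of perturbations of dimension at least $r(n-T-r-1)$. For large $n$, this is nearly the number of constraints provided by $r$ exact products $Qv$.

### 3.2. A Fast Schedule with Nearly Least Exposure

Acceleration requires long steps, and long steps put zeros of $p_k$ inside the spectrum. We delay each long step until $p_k$ is already far below $\sigma$ near the new zero. The resulting oscillations are then too small to be read.

The schedule is made of blocks indexed by $m=2^j$, $j\in\mathbb Z$. For $m\le1$, block $m$ is the single step $m^2/2$. For $m\ge2$, it consists of the $m-1$ Chebyshev steps
$$\frac1{1-\cos(\ell\pi/m)},\qquad\ell=1,\dots,m-1,$$
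in the order specified in Appendix A. Let $D_m(\lambda)$ be the product of the factors $1-\alpha\lambda$ over block $m$. The appendix also proves the following lemma.

**Lemma 4.** *The steps of block $m$ are at most $m^2/2$, and their sum is at least $m^2/4$. For $\lambda\in[0,1]$,*
$$|D_m(\lambda)|\le\exp\big(-\min(m^2\lambda,1)/4\big).$$
*On the same interval, every initial product of factors of the block has modulus at most $1$, and every product of consecutive factors has modulus at most $\max(1,m^4)$.*

Given $\varepsilon\in(0,1]$, set
$$\eta=\varepsilon/40,\qquad N=\lceil32\eta^{-2}\log(32/\sigma)\rceil.$$
Let $m_0$ be the largest power of two not exceeding $\eta/2$, and let $M$ be the least power of two with $M\ge\sqrt\kappa$. The schedule has stages $m=m_0,2m_0,\dots,M$. **Stage $m<M$ repeats block $m$ exactly $N$ times, and stage $M$ repeats block $M$ forever.** It depends only on $\kappa$, $\sigma$, and $\varepsilon$.

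**Theorem 2.** *Under Assumption 1, this schedule has the following properties in every dimension.*

*(a) For $\delta\in(0,1/2]$, we have $\|e[k]\|\le\delta$ whenever $k\ge C\sqrt\kappa\,\big(\varepsilon^{-3}\log(1/\sigma)+\log(1/\delta)\big)$.*

*(b) Every product of consecutive matrices $I-\alpha[k]Q$ has norm at most $16\kappa^2$.*

*(c) The exposure is at most*
$$r=\left\lceil(1+\varepsilon)\,c(\kappa)\log\frac{C\log(\kappa/\varepsilon)}{\sigma}\right\rceil.$$
*The runs witnessing (3) can all use the same step sizes, initial point, and maximizer.*

*Proof.* At most $N(M+\log_2(8/\eta))$ steps precede the last stage. By Lemma 4, no initial part of a block increases the error. Since $M^2\mu\ge1$, each block of the last stage contracts the error by at least the factor $\exp(-1/4)$. As $M<2\sqrt\kappa$, this proves (a).

A product of consecutive factors either lies within one block or consists of a final part of a block, whole blocks, and an initial part of a block. In both cases it is bounded by $M^4$, which proves (b).

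For (c), we approximate all the $p_k$ by rational functions with the same $r$ poles. Suppose that $p_k$ contains all stages before $m$ and an initial part of stage $m$. Put
$$\rho=\eta/m^2,\qquad\beta=\exp(-N\eta^2/32)\le\sigma/32,\qquad\mathcal C=\{z\mid\operatorname{Re}z\ge\eta|z|\}.$$

*Step 1: bounds on $p_k$.* Let $z\in\mathcal C$ with $|z|\le2\rho$. Every step $\alpha$ used so far satisfies $\alpha|z|\le\eta$, so $|1-\alpha z|^2\le1-\eta\alpha|z|$. Hence
$$|p_k(z)|\le\exp\Big(-\frac{\eta|z|}2\sum_{t<k}\alpha[t]\Big)\le1.$$
If $m>m_0$, the preceding stage contributes at least $Nm^2/16$ to the sum. It also gives $|p_k(\lambda)|\le|D_{m/2}(\lambda)|^N\le\exp(-N\eta/16)$ for real $\lambda$ with $\rho\le\lambda\le1$. Thus, for $m>m_0$,
$$|p_k|\le\beta\quad\text{on }\{z\in\mathcal C\mid\rho\le|z|\le2\rho\}\ \text{ and on }\ \{\lambda\mid\rho\le\lambda\le1\}.\tag{7}$$

*Step 2: a contour representation.* Orient the boundary of $\{z\in\mathcal C\mid|z|\le\rho\}$ counterclockwise. If $m=m_0$, let $\Gamma$ be the whole boundary; in this case $4/\eta\le\rho\le16/\eta$. If $m>m_0$, let $\Gamma$ consist only of the two straight sides. We claim that, for $\lambda\in[\mu,1]$,
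$$\left|p_k(\lambda)-\frac1{2\pi\mathrm i}\int_\Gamma\frac{p_k(z)}{z-\lambda}\,dz\right|\le4\beta,\qquad\int_\Gamma\frac{|dz|}{|z-\lambda|}\le C\log(\kappa/\varepsilon).\tag{8}$$
The second bound follows from $|z-\lambda|\ge(|z|+\lambda)/2$, which holds on the sides of $\mathcal C$ and on the first-stage arc. For $m=m_0$, the first bound is Cauchy's formula.

For $m>m_0$, choose $\rho'\in\{\rho,2\rho\}$ with $|\rho'-\lambda|\ge\rho/2$, and close $\Gamma$ to the boundary of the sector of radius $\rho'$. By (7), the added arc changes the Cauchy integral by at most $2\beta$, and the added segments change it by at most $\beta$. The closed integral equals $p_k(\lambda)$ if $\lambda<\rho'$. Otherwise it equals zero, and $|p_k(\lambda)|\le\beta$ by (7). This proves (8).

*Step 3: rational interpolation.* For $z\in\Gamma$,
$$\log\left|\frac{z+s_j}{z-s_j}\right|=\operatorname{artanh}t_j,\qquad t_j=\frac{2s_j\operatorname{Re}z}{|z|^2+s_j^2}\le2\eta\min(s_j/x,\,x/s_j),$$
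where $x=|z|$ on the straight sides and $x=1$ on the first-stage arc. Since $0\le t_j\le1/20$, we have $\operatorname{artanh}t_j\le2t_j$. Item 2 of Lemma 1 now gives
$$|B(z)|\ge\exp(-1-20\eta r/c),\qquad z\in\Gamma.\tag{9}$$
Define
$$\hat p_k(\lambda)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{1-B(\lambda)/B(z)}{z-\lambda}\,p_k(z)\,dz.$$
As a function of $\lambda$, the kernel has a removable singularity at $z$ and vanishes at infinity. It is therefore a linear combination of the functions $1/(\lambda+s_j)$, and so is $\hat p_k$. By (4), (8), and (9),
$$\max_{[\mu,1]}|p_k-\hat p_k|\le4\beta+C\log(\kappa/\varepsilon)\exp\big(-(1-\varepsilon/2)r/c\big)\le\sigma/4.\tag{10}$$
The last inequality uses $(1-\varepsilon/2)(1+\varepsilon)\ge1$ and a sufficiently large constant in the definition of $r$.

*Step 4: the subspace.* Let $\mathcal V$ be spanned by $v_j=(Q+s_jI)^{-1}e[0]$, $j=1,\dots,r$. If $Q'\in\mathcal Q$ agrees with $Q$ on $\mathcal V$, then $(Q'+s_jI)v_j=e[0]$. Hence $\hat p_k(Q')e[0]=\hat p_k(Q)e[0]$ for all $k$.

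Run the same schedule from $x[0]$ with matrix $Q'$ and linear term $q'=-Q'x^*$. It converges by (a). By (10) and $\|e[0]\|\le2$, its iterates stay within $\sigma$ of the original ones. ∎

**Remark 4.** Put $\mathcal U=\mathcal V+\operatorname{span}\{e[0]\}$, so that $Q\mathcal V\subseteq\mathcal U$. Take the compression of $Q$ to $\mathcal U$, and form its direct sum with *any* symmetric operator on $\mathcal U^\perp$ having spectrum in $[\mu,1]$. The result agrees with $Q$ on $\mathcal V$ and so belongs to $\mathcal M$. Thus a block of order at least $n-r-1$ is completely undetermined, even if the schedule, $x[0]$, and $x^*$ are published.

**Remark 5.** The protection also holds for random errors. If the readings have independent $N(0,s^2I)$ errors, the laws of the first $T$ readings of the two runs in Step 4 are within $\sigma\sqrt T/(2s)$ in total variation. Part (b) shows that the administrator's own rounding errors are amplified only polynomially in $\kappa$.

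### 3.3. The Least Exposure

We can now solve Problem 1 to leading order.

**Theorem 3.** *For every $r\ge1$, there is a problem of dimension $2r$ on which every run has exposure at least $r$ whenever $\sigma\le\exp(-r/c)/(C\kappa^3r^5)$. Consequently, for every fixed $\kappa\ge2$,*
$$\lim_{\sigma\to0}\frac{r^*(\sigma,\kappa)}{\log(1/\sigma)}=c(\kappa).$$

*Proof.* Take $Q=\operatorname{diag}(s_1,\dots,s_r,s_1,\dots,s_r)$ and $q=0$. Let the first $r$ entries of $x[0]$ equal $r^{-1/2}$ and the others equal zero. Assumption 2 holds with $\omega=r^{-1/2}$. The space $\mathcal W$ is spanned by the first $r$ coordinate vectors. It is invariant under $Q$ and contains every $e[k]$. In Theorem 1(b), we may therefore take $\mathcal K=\mathcal W$ and $\mathcal N=\mathcal W^\perp$.

Suppose that $\dim\mathcal V<r$. Choose unit vectors $u\in\mathcal W\cap\mathcal V^\perp$ and $w\in\mathcal N\cap\mathcal V^\perp$, and set
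$$Q'=Q+\frac{\mu}{50r^2}(wu^\top+uw^\top).$$
Then $Q'$ agrees with $Q$ on $\mathcal V$, and $Q'\in\mathcal Q$ by item 1 of Lemma 1. The bound on $\sigma$ ensures that $15\kappa\Lambda\sigma<\mu/(50r^2)$. Theorem 1(b) gives $Q'\notin\mathcal M$, so (3) fails.

The largest permitted $r$ is $(c-o(1))\log(1/\sigma)$. Conversely, Theorem 2(c) bounds the upper limit by $(1+\varepsilon)c$ for every $\varepsilon\in(0,1]$. ∎

## 4. Agent-Dependent Step Sizes

We now turn to the rule recommended in [1],
$$x[k+1]=x[k]-A[k](Qx[k]+q),\qquad A[k]=\operatorname{diag}(\alpha_1[k],\dots,\alpha_n[k]).$$

**Assumption 3.** The $\alpha_i[k]$ are independent and identically distributed in $[a,1/2]$, where $a>0$, with known mean $\bar\alpha$ and variance $\tau^2>0$. The point $x[0]$ is uniform on the unit ball and independent of them.

The distribution may be discrete or continuous, and the realized step sizes are secret. In this section, $C$ may depend on $a$ and $\tau$.

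**Theorem 4.** *Let Assumptions 1 and 3 hold. Suppose that $Q\in\mathcal Q$ has smallest eigenvalue $1/\kappa$, that $\zeta=\min_{i,j}|Q_{ij}|>0$, and that $\sigma\le\kappa^{-12}$. There is a least-squares estimate $\hat Q$, using the first $\lfloor\kappa/2\rfloor+2$ readings, such that with probability at least $1-C/(\zeta^4\kappa)$,*
$$\|\hat Q-Q\|_F\le\frac{Cn}{\zeta}\sqrt{\frac{\log\kappa}{\kappa}}$$
*for all readings satisfying (2).*

*Proof.* Since $\zeta\le n^{-1/2}$, we may assume $\kappa\ge Cn^2$; otherwise the assertion is empty. Put
$$T=\lfloor\kappa/2\rfloor,\qquad g[k]=Qe[k],\qquad y[k]=x[k]-x[k+1]=A[k]g[k].$$
From $g[k+1]=g[k]-Qy[k]$, we get
$$a\|g[k]\|\le\|y[k]\|\le\tfrac12\|g[k]\|,\qquad\tfrac12\|g[k]\|\le\|g[k+1]\|\le\tfrac32\|g[k]\|.\tag{11}$$
Almost surely, none of these vectors vanishes. Let $\mathcal H_k$ be the sigma-algebra generated by $x[0],A[0],\dots,A[k-1]$.

*Step 1: the gradient stays above the noise.* The vectors $h[k]=Q^{1/2}e[k]$ satisfy $h[k+1]=(I-H_k)h[k]$, where $H_k=Q^{1/2}A[k]Q^{1/2}$ and $0\le H_k\le I/2$. Every solution of this recursion satisfies
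$$h[k]^\top H_kh[k]\le\|h[k]\|^2-\|h[k+1]\|^2.$$
Let $v[k]$ be the solution started at a unit eigenvector $v$ of $Q$ for the eigenvalue $\mu$. Since $v^\top H_kv\le\mu/2$, the Cauchy–Schwarz inequality gives
$$|v^\top(v-v[T])|\le\sum_{k<T}|v^\top H_kv[k]|\le\sqrt{T\mu/2}\le1/2.$$
The linear map $e[0]\mapsto h[T]$ therefore has norm at least $\sqrt\mu/2$.

Condition on the step sizes. By the density bound in Remark 2, the component of $e[0]$ along a leading right singular vector of this map has modulus at least $1/\kappa$, except with probability $2\sqrt n/\kappa$. Outside that exceptional event,
$$\|g[k]\|\ge\sqrt\mu\,\|h[T]\|\ge\kappa^{-2}/2,\qquad k\le T.\tag{12}$$
We also always have $\|g[k]\|\le2$ and $\|x[k]\|\le1+2\sqrt\kappa$.

*Step 2: all directions are excited.* Let $U_k=y[k]y[k]^\top/\|g[k-1]\|^2$, so that $\|U_k\|_F\le1$. Independence gives
$$\mathbb E\big[y[k]y[k]^\top\mid\mathcal H_k\big]\ge\tau^2\operatorname{diag}(g_i[k]^2),\qquad\mathbb E\big[g_i[k]^2\mid\mathcal H_{k-1}\big]\ge\tau^2\sum_jQ_{ij}^2\,g_j[k-1]^2.$$
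Hence $\mathbb E[U_k\mid\mathcal H_{k-1}]\ge\tau^4\zeta^2I$. The differences $U_k-\mathbb E[U_k\mid\mathcal H_{k-1}]$ are orthogonal in $L^2$ when their indices differ by at least two. Their sum over $1\le k<T$ thus has mean squared Frobenius norm at most $3T$. By Chebyshev's inequality, except with probability $C/(\zeta^4\kappa)$,
$$\sum_{k=1}^{T-1}U_k\ge\tfrac12\tau^4\zeta^2(T-1)I.\tag{13}$$

*Step 3: regression with exact readings.* Define
$$w_k=\frac1{\|y[k-1]\|},\qquad\psi_k=w_k\begin{bmatrix}x[k]\\1\end{bmatrix},\qquad S=I+\sum_{k=1}^T\psi_k\psi_k^\top,\qquad G=\sum_{k=1}^Tw_ky[k]\psi_k^\top.$$
With $\Theta=\bar\alpha[\,Q\ \ q\,]$, we have $w_ky[k]=\Theta\psi_k+\xi_k$. Here $\psi_k$ is $\mathcal H_k$-measurable. The entries of $\xi_k$ have conditional mean zero and, by (11), modulus at most $1/a$.

We use the self-normalized inequality [14, Theorem 1]. For predictable vectors $\psi_k$ and scalar martingale differences $\chi_k$ bounded by $b$, it states that, with probability at least $1-\delta$,
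$$\Big\|S^{-1/2}\sum_k\chi_k\psi_k\Big\|^2\le2b^2\log\big(\sqrt{\det S}/\delta\big).$$
Apply it to each entry of $\xi_k$ with $\delta=1/(n\kappa)$. On (12), we have $\|\psi_k\|\le C\kappa^{5/2}$, so $\log\det S\le Cn\log\kappa$. The error
$$\Delta=GS^{-1}-\Theta=\Big(\sum_k\xi_k\psi_k^\top-\Theta\Big)S^{-1}$$
therefore satisfies, outside a further event of probability $1/\kappa$,
$$\sum_{k=1}^T\|\Delta\psi_k\|^2\le\|\Delta S^{1/2}\|_F^2\le Cn^2\log\kappa.$$

Let $\Delta_1$ consist of the first $n$ columns of $\Delta$. Then $\Delta_1y[k]=\Delta\psi_k/w_k-\Delta\psi_{k+1}/w_{k+1}$. Both $1/w_k$ and $1/w_{k+1}$ are at most $\|g[k-1]\|$, so
$$\sum_{k=1}^{T-1}\operatorname{tr}(\Delta_1U_k\Delta_1^\top)\le4\sum_{k=1}^T\|\Delta\psi_k\|^2.$$
Together with (13), this gives $\|\Delta_1\|_F^2\le Cn^2\log\kappa/(\zeta^2\kappa)$.

*Step 4: noisy readings.* Compute $G$ and $S$ from $\tilde x$ in place of $x$, and let $\hat Q$ consist of the first $n$ columns of $GS^{-1}/\bar\alpha$. On (12), this substitution changes $w_k$ and $w_ky[k]$ by at most $C\kappa^4\sigma$, and $\psi_k$ by at most $C\kappa^{9/2}\sigma$. It thus changes $S$ and $G$ by at most $C\kappa^8\sigma$ in Frobenius norm. Both versions of $S$ are at least $I$, and $\|G\|_F\le C\kappa^{7/2}$. Hence $GS^{-1}$ changes by at most $C\kappa^{23/2}\sigma\le C\kappa^{-1/2}$. Adding the three failure probabilities completes the proof. ∎

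**Remark 6.** Take $\kappa=n^{13}$, $\sigma=\kappa^{-12}$, and any $Q$ as in Theorem 4 with $\zeta\ge n^{-3}$. The eavesdropper then has $O(\log n)$ bits of precision per coordinate. With random agent-dependent step sizes, it recovers all of $Q$ with Frobenius error $o(1)$, with probability $1-O(1/n)$. On the same problem, the public schedule of Theorem 2 exposes $O(\log^2n)$ directions. We have not optimized these exponents.

## 5. Conclusions

We determined, to leading order as $\sigma\to0$, the least worst-case exposure of an unconstrained quadratic utility under common positive step sizes. A public schedule approaches this limit while converging at the accelerated rate, and secret or random common step sizes cannot improve on it. Independent agent-dependent step sizes can reveal far more on dense, ill-conditioned problems. Our lower bound does not cover general agent-dependent rules or methods with momentum. These cases, together with constrained problems and known sparsity patterns, are left open.

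## Appendix A. Ordering and Stability of the Blocks

We prove Lemma 4. The case $m\le1$ is immediate. Let $m=2^j\ge2$, and write $\lambda=1-\cos\theta$ with $\theta\in[0,\pi/2]$. Comparing zeros and values at $\lambda=0$ gives
$$D_m(\lambda)=\frac{\sin m\theta}{m\sin\theta}=\prod_{i=0}^{j-1}\cos(2^i\theta).$$
The largest step is $1/(2\sin^2(\pi/(2m)))\le m^2/2$. The sum of the steps is $-D_m'(0)=(m^2-1)/3\ge m^2/4$. If $m\theta\le\pi$, then
$$|D_m|\le\cos(m\theta/2)\le\exp(-m^2\theta^2/8)\le\exp(-m^2\lambda/4).$$
Otherwise, $|D_m|\le1/(m\sin\theta)\le1/2$. This proves the bound on $D_m$.

We order the steps by recursive splitting, in the manner of [11, 12]. For $0<\phi<\pi$, define the polynomial
$$F_{i,\phi}(\lambda)=\frac{\cos(2^i\theta)-\cos\phi}{1-\cos\phi}.$$
Then
$$F_{i,\phi}=F_{i-1,\pi-\phi/2}\,F_{i-1,\phi/2},\qquad F_{0,\phi}(\lambda)=1-\frac{\lambda}{1-\cos\phi}.$$
Call $F_{i-1,\pi-\phi/2}$ the first child of $F_{i,\phi}$ and $F_{i-1,\phi/2}$ its second child. Each factor $\cos(2^i\theta)=F_{i,\pi/2}$ of $D_m$ is now the root of a binary tree whose leaves are single steps. List the trees by increasing $i$. Within each tree, list the leaves under a first child before those under its sibling. This defines the order of the block.

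On $[0,1]$, we always have $|F_{i,\phi}|\le1/\sin^2(\phi/2)\le\pi^2/\phi^2$. If $\phi\ge\pi/2$, then $|F_{i,\phi}|\le1$, and this covers all roots and all first children. An initial product of the block is a product of roots and first children, so its modulus is at most one.

Now consider a product of consecutive factors that begins just after some leaf. It is a product of roots, first children, and some of the second children that branch off the path to that leaf. Such a second child arises only when the path moves to a first child. If exactly $\ell$ consecutive moves to second children immediately precede this move, the branching second child has angle at least $\pi2^{-\ell-2}$. Its modulus is therefore at most $4^{\ell+2}\le16^{\ell+1}$. The numbers $\ell+1$ sum to at most the length of the path, which is less than $j$. The whole product thus has modulus at most $16^j=m^4$. ∎
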